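\documentclass[conference, a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcA}{\mathcal{A}}

\title{A Short Convergence Proof for the AM-CD Algorithm at Fixed Slope via One Divergence Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marton's error exponent governs the probability of excess distortion in lossy source coding.
Ye \textit{et al.} compute it and its inverse on finite alphabets by Alternating Maximization with Constraint Decoupling (AM-CD).
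Their convergence theorems state that, for a fixed slope parameter and exactly solved subproblems, the iterates tend to an optimizer.
This paper derives both theorems from a single identity between divergences.
For the exponent, in the nontrivial range of rates and provided the multiplier equation is solvable at least once, we evaluate the identity at an optimizer and at a strictly feasible point.
This proves convergence of the whole sequence, with no ascent estimate, subsequence or limiting optimality condition, and it also yields a geometric rate.
For the inverse function at a positive exponent, the identity reduces to the classical telescoping argument.
The dual constraints are taken in their standard inequality form.
We show that the equality form printed in the original theorems is valid exactly when the limit satisfies the equalities, which can fail.
\end{abstract}

\section{Introduction}

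Error exponents describe how quickly the failure probability of an optimal code vanishes with the blocklength.
In lossy source coding, Blahut gave a bound on the exponent \cite{blahut1974} and Marton determined it \cite{marton1974}.
Her formula is a non-convex program, and its value can be discontinuous in the rate \cite{ahlswede1990}.
Jitsumatsu \cite{jitsumatsu2023} computed its inverse by a search over two parameters.
Ye, Wu, Chen, Zhang, Wu and Wu \cite{ye2025} reduced the search to one slope parameter $\zeta$.
For each $\zeta$ they solve a convex problem by the Alternating Maximization with Constraint Decoupling (AM-CD) algorithm.

The guarantee for this method is \cite[Theorem 1]{ye2025}, which says that the iterates tend to the optimizer for fixed $\zeta$.
A companion result \cite[Theorem 2]{ye2025} treats the inverse function.
The proofs there compute the increase of each objective through auxiliary backward channels, extract a subsequence, and appeal to the Karush-Kuhn-Tucker (KKT) conditions.
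Two of the steps need further justification.
Square-summable increments do not by themselves make a sequence converge, and the multipliers are not shown to stay bounded when the limit is taken.

We replace this analysis by one identity, which compares an iteration with an arbitrary point.
For the exponent, comparison with an optimizer gives a contraction in divergence, and comparison with a strictly feasible point shows that the contraction factors have product zero.
As in \cite{ye2025}, the slope is fixed, the subproblems are solved exactly, and the rate lies in the nontrivial range.
We need the multiplier equation to be solvable in only one iteration, rather than in all.
One correction to the original statements is unavoidable: the dual constraints, printed there as equalities, must in general be inequalities (Section~\ref{sec:equality}).

The method has a long history.
Telescoping the divergence from an optimizer goes back to Arimoto \cite{arimoto1972}, and our identity is an exact form, for this algorithm, of the three- and four-point properties of Csisz\'ar and Tusn\'ady \cite{ct1984}.
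The inverse problem falls within their framework, and our proof for it specializes their argument.
The exponent problem does not fit directly, because the divergence between the two variables appears in a constraint.
Closely related analyses are those of Tridenski \textit{et al.} \cite{tridenski2020}, for the correct-decoding exponent at a fixed rate, and of Chen \textit{et al.} \cite{chen2023}, who obtain an $O(1/n)$ rate for the distortion-rate function with an adaptive multiplier.
Contraction in a Bregman divergence \cite{lu2018} and the control of multipliers by a strictly feasible point \cite{nedic2009} are familiar in convex optimization.
Our contribution is to obtain both, for AM-CD, from the same identity.
No convergence theorem from these works is used.

\section{Marton's Exponent and Its Inverse}

Let the source and reproduction letters be indexed by $i\in\{1,\dots,M\}$ and $j\in\{1,\dots,N\}$, with finite distortions $d_{ij}\geq0$.
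Let $\mcP$ be the set of distributions on the source alphabet, and let the source $\bq\in\mcP$ have positive entries.
Logarithms are natural, and products and powers of vectors are taken entrywise.
For $\bp\in\mcP$ and any vector $\bu\geq0$, write
\[
D(\bp\Vert\bu)=\sum_{i:\,p_i>0}p_i\log\frac{p_i}{u_i}\in(-\infty,+\infty].
\]
We use Pinsker's inequality \cite{ck2011} in the form
\begin{equation}\label{pinsker}
D(\bp\Vert\bu)\geq\tfrac12\Vert\bp-\bu\Vert_1^2\quad\text{if }\textstyle\sum_iu_i\leq1.
\end{equation}
It follows from the usual form by placing the missing mass of $\bu$ on an extra letter.

With $R(\Delta,\bp)$ denoting the rate-distortion (RD) function of $\bp$ at distortion $\Delta$, Marton's exponent and its inverse are
\begin{align*}
E_{\rm M}(R,\Delta,\bq)&=\min\{D(\bp\Vert\bq):R(\Delta,\bp)\geq R\},\\
R_{\rm M}(E,\Delta,\bq)&=\max\{R(\Delta,\bp):D(\bp\Vert\bq)\leq E\}.
\end{align*}

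\section{Composite Models at Fixed Slope}

For $\zeta\geq0$, put $K_{ij}=e^{-\zeta d_{ij}}$ and $\kappa=\min_{i,j}K_{ij}>0$, and define
\begin{gather*}
\mcA=\Big\{\ba\geq0:\sum_ia_iK_{ij}\leq1\ \text{for all }j\Big\},\\
f(\bp,\ba)=-\zeta\Delta-D(\bp\Vert\ba).
\end{gather*}
The dual formula for the RD function \cite[Theorem 2.5.3]{berger1971} is
\begin{equation}\label{dual}
R(\Delta,\bp)=\sup_{\zeta\geq0}\,\max_{\ba\in\mcA}f(\bp,\ba).
\end{equation}
Substituting it and fixing $\zeta$ leads to the two models of \cite{ye2025}:
\begin{align}
\max_{(\bp,\ba)\in\mcP\times\mcA}\ &-D(\bp\Vert\bq)&&\text{s.t. }f(\bp,\ba)\geq R,\label{modelE}\\
\max_{(\bp,\ba)\in\mcP\times\mcA}\ &f(\bp,\ba)&&\text{s.t. }D(\bp\Vert\bq)\leq E.\label{modelR}
\end{align}
The slope $\zeta$ stays fixed from now on, and our proofs do not rely on \eqref{dual}.
The set $\mcP\times\mcA$ is compact, $f$ is upper semicontinuous, and $D(\cdot\Vert\bq)$ is continuous.
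Hence each model has an optimizer whenever it is feasible.

\section{Convergence of the AM-CD Algorithm}

Start from any $\bp^{(0)}\in\mcP$ with positive entries.
(A run started from a positive vector $\ba$ reaches such a point at its first update.)
For both models, iteration $n\geq0$ has two steps.
\begin{itemize}
\item Choose a distribution $\br^{(n)}$ on the reproduction alphabet that maximizes $\sum_ip_i^{(n)}\log\sum_jK_{ij}r_j$, and set
\begin{equation}\label{stepa}
s_i^{(n)}=\sum_jK_{ij}r_j^{(n)}\geq\kappa,\qquad a_i^{(n)}=\frac{p_i^{(n)}}{s_i^{(n)}}.
\end{equation}
\item Choose a multiplier $\xi_n\geq0$ by one of the rules below, and define $\bp^{(n+1)}\in\mcP$ by
\begin{equation}\label{stepp}
\bp^{(n+1)}\propto\big(\ba^{(n)}\bq^{\xi_n}\big)^{1/(1+\xi_n)}.
\end{equation}
\end{itemize}
All $\bp^{(n)}$ and $\ba^{(n)}$ are positive.

The first step is the inner Blahut-Arimoto loop \cite{blahut1972}, solved exactly as assumed in \cite[Appendix B]{ye2025}.
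Indeed, that loop minimizes $\sum_{i,j}p_i^{(n)}w_{ij}\log\frac{w_{ij}}{K_{ij}r_j}$ over channels $\bw$ and distributions $\br$, and the minimum over $\bw$ is $-\sum_ip_i^{(n)}\log\sum_jK_{ij}r_j$.
At the maximizer $\br^{(n)}$, the derivative toward the $j$-th vertex of the simplex is $\sum_ia_i^{(n)}K_{ij}-1$, and it cannot be positive.
Therefore
\begin{equation}\label{ainA}
\ba^{(n)}\in\mcA.
\end{equation}

We record the rate and the divergence after the second step as
\[
R_n=f(\bp^{(n+1)},\ba^{(n)}),\qquad E_n=D(\bp^{(n+1)}\Vert\bq).
\]
The next two lemmas hold for any choice of the multipliers.

\begin{lemma}\label{lem:identity}
For every $(\bp,\ba)\in\mcP\times\mcA$ with $f(\bp,\ba)$ finite,
\begin{equation}\label{identity}
\begin{aligned}
D(\bp\Vert\bp^{(n)})={}&(1+\xi_n)D(\bp\Vert\bp^{(n+1)})+D(\bp\Vert\ba\bs^{(n)})\\
&+\big[f(\bp,\ba)-R_n\big]\\
&+\xi_n\big[E_n-D(\bp\Vert\bq)\big].
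\end{aligned}
\end{equation}
Moreover $\sum_ia_is_i^{(n)}\leq1$, so that $D(\bp\Vert\ba\bs^{(n)})\geq0$.
\end{lemma}
\begin{proof}
By \eqref{stepa},
\[
D(\bp\Vert\bp^{(n)})-D(\bp\Vert\ba\bs^{(n)})=f(\bp,\ba)-f(\bp,\ba^{(n)}).
\]
By \eqref{stepp}, the quantity
\[
(1+\xi_n)D(\bp\Vert\bp^{(n+1)})+f(\bp,\ba^{(n)})-\xi_nD(\bp\Vert\bq)
\]
does not depend on $\bp$, so it equals its value $R_n-\xi_nE_n$ at $\bp^{(n+1)}$.
Eliminating $f(\bp,\ba^{(n)})$ gives \eqref{identity}.
Finally, $\sum_ia_is_i^{(n)}=\sum_jr_j^{(n)}\sum_ia_iK_{ij}\leq1$.
\end{proof}

\begin{lemma}\label{lem:contract}
Suppose that $(\bp^\star,\ba^\star)\in\mcP\times\mcA$ satisfies
\begin{equation}\label{signs}
f(\bp^\star,\ba^\star)\geq R_n,\qquad\xi_n\big[E_n-D(\bp^\star\Vert\bq)\big]\geq0
\end{equation}
for all $n$, and put $D_n=D(\bp^\star\Vert\bp^{(n)})$. Then
\begin{equation}\label{contract}
D_{n+1}\leq D_n/(1+\xi_n),
\end{equation}
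and
\begin{equation}\label{norms}
\begin{aligned}
\Vert\bp^{(n)}-\bp^\star\Vert_1&\leq\sqrt{2D_n},\\
\kappa\Vert\ba^{(n)}-\ba^\star\Vert_1&\leq2\sqrt{2D_n}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The four terms on the right of \eqref{identity} are non-negative, so each is at most $D_n$.
The first gives \eqref{contract}.
By the second and \eqref{pinsker}, $\ba^\star\bs^{(n)}$ lies within $\sqrt{2D_n}$ of $\bp^\star$.
So does $\bp^{(n)}=\ba^{(n)}\bs^{(n)}$, again by \eqref{pinsker}.
The triangle inequality and $s_i^{(n)}\geq\kappa$ give \eqref{norms}.
\end{proof}

\subsection{Convergence for Marton's Error Exponent}

For model \eqref{modelE} we assume that
\begin{equation}\label{nontrivial}
f(\bq,\ba)<R\quad\text{for all }\ba\in\mcA.
\end{equation}
Otherwise $\bq$ is optimal and the exponent is zero.
The assumption $R>R(\Delta,\bq)$ of \cite[Appendix A]{ye2025} implies \eqref{nontrivial}.

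The algorithm chooses $\xi_n>0$ as a root of the equation $R_n=R$.
In the notation of \cite{ye2025}, this is the equation $F_{\rm E}(\lambda)=0$ with $\lambda=1/\xi_n$, and \eqref{nontrivial} excludes the root $\lambda=0$.
If there is no root, the original iteration is undefined, and we continue with $\xi_n=0$.
In either case (Appendix~\ref{app:mult}),
\begin{equation}\label{ruleE}
R_n\leq R,\quad\text{with equality if }\xi_n>0.
\end{equation}

\begin{theorem}\label{thm:E}
Assume \eqref{nontrivial}, and run \eqref{stepa}--\eqref{stepp} with this rule.
Suppose that a root exists in at least one iteration, or that $f(\bar\bp,\bar\ba)>R$ for some $(\bar\bp,\bar\ba)\in\mcP\times\mcA$.
Then model \eqref{modelE} has a unique optimizer, and the whole sequence $(\bp^{(n)},\ba^{(n)})$ converges to it.
\end{theorem}

\textit{Sketch of Proof:}
Every optimizer satisfies \eqref{signs}, so it suffices to show that $\sum_n\xi_n=\infty$.
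This follows by summing \eqref{identity} at a strictly feasible point.
The complete proof is in Appendix~\ref{app:proofs}.

\begin{remark}
The sequence in \cite[Theorem 1]{ye2025} is defined only when a root exists in every iteration, so Theorem~\ref{thm:E} covers it.
Strict feasibility is not an additional hypothesis there, since it follows from the existence of one root.
\end{remark}

\subsection{Convergence for the Inverse Function}

For model \eqref{modelR}, the algorithm takes $\xi_n=0$ if this gives $E_n\leq E$.
Otherwise it chooses $\xi_n>0$ as a root of $E_n=E$, which exists when $E>0$ (Appendix~\ref{app:mult}).
Thus
\begin{equation}\label{ruleR}
E_n\leq E,\quad\text{with equality if }\xi_n>0.
\end{equation}

\begin{theorem}\label{thm:R}
Run \eqref{stepa}--\eqref{stepp} with this rule, and suppose that $E>0$ or, more generally, that the required roots exist.
Then the whole sequence $(\bp^{(n)},\ba^{(n)})$ converges to an optimizer of model \eqref{modelR}.
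\end{theorem}

This theorem is also proved in Appendix~\ref{app:proofs}.
Here the optimizer need not be unique.
If all $d_{ij}$ vanish, every pair $(\bp,\bp)$ with $D(\bp\Vert\bq)\leq E$ is optimal.

\section{Rates and Discussions}

The proofs of the two theorems do not depend on this section.

\subsection{Rates of Convergence}

In the setting of Theorem~\ref{thm:E}, take a strictly feasible pair $(\bar\bp,\bar\ba)$ and put
\begin{equation}\label{constants}
\begin{gathered}
\sigma=f(\bar\bp,\bar\ba)-R>0,\qquad C=D(\bar\bp\Vert\bq),\\
B_n=D(\bar\bp\Vert\bp^{(n)}).
\end{gathered}
\end{equation}
Divide inequality \eqref{slater} of Appendix~\ref{app:proofs} by $1+\xi_k$, and use $B_k\geq0$ and $\xi/(1+\xi)\leq\log(1+\xi)$.
This gives
\[
B_{k+1}\leq B_k-\sigma+(C+\sigma)\log(1+\xi_k).
\]
Summing over $k<n$ and applying \eqref{contract}, we obtain
\[
D_n\leq D_0\exp\Big(-\frac{n\sigma-B_0}{C+\sigma}\Big).
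\]
By \eqref{norms}, both variables converge geometrically in the number of outer iterations.

In the setting of Theorem~\ref{thm:R}, evaluate \eqref{identity} at $(\bp^{(n)},\ba^{(n-1)})$ for $n\geq1$.
The left side vanishes, so
\[
R_n-R_{n-1}\geq\xi_n(E_n-E_{n-1})\geq0
\]
by \eqref{ruleR}.
Summing inequality \eqref{telescope} of Appendix~\ref{app:proofs} then shows that the optimal value $R^\star$ of \eqref{modelR} satisfies
\[
0\leq R^\star-R_n\leq\frac{D_0}{n+1}.
\]
If $\bp^{(0)}$ is uniform, then $D_0\leq\log M$.

\subsection{A Counterexample to the Equality Form}\label{sec:equality}

The dual formula is quoted in \cite{ye2025} with the inequalities that define $\mcA$, but the models are then printed with $\sum_ia_iK_{ij}=1$ for all $j$.
This makes the feasible set smaller.
Consequently, the limit in Theorem~\ref{thm:E} or \ref{thm:R} is optimal for the equality model if and only if it satisfies those equalities.
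Since $\sum_jr_j^{(n)}\sum_ia_i^{(n)}K_{ij}=1$, the $j$-th constraint is tight at $\ba^{(n)}$ whenever $r_j^{(n)}>0$.
The printed statements therefore follow from ours if, for example, $\br^{(n)}$ has full support for infinitely many $n$.

They cannot hold in general.
Take $\zeta>0$ and any instance on which the algorithm runs, and append a reproduction letter with $d_{i,N+1}=d_{i1}+1$.
No maximizer $\br^{(n)}$ uses the new letter, so the iterates are unchanged.
However,
\[
\sum_ia_iK_{i,N+1}=e^{-\zeta}\sum_ia_iK_{i1},
\]
so the equality models have no feasible point.
Models \eqref{modelE} and \eqref{modelR} are unaffected, as is Marton's exponent.

\section{Conclusion}

Both convergence theorems for the AM-CD algorithm follow from identity \eqref{identity} once the dual constraints are written as inequalities.
Under the hypotheses of those theorems, the identity also gives a geometric rate for the iterates of the exponent problem and an $O(1/n)$ rate for the value of the inverse problem.
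Like the original results, ours concern a fixed slope and exact subproblems.
They do not bound the error caused by truncating the inner loop or by restricting $\zeta$ to a grid.

\appendices

\section{Properties of the Multiplier Rules}\label{app:mult}

\subsubsection{The two rules}
The distribution in \eqref{stepp} depends continuously on $\xi_n\in[0,\infty)$ and tends to $\bq$ as $\xi_n\to\infty$.
In that limit $R_n\to f(\bq,\ba^{(n)})$ and $E_n\to0$.

For the exponent, $f(\bq,\ba^{(n)})<R$ by \eqref{ainA} and \eqref{nontrivial}.
If $R_n=R$ has no positive root, the intermediate value theorem gives $R_n<R$ for all $\xi_n>0$, and hence $R_n\leq R$ at $\xi_n=0$.
This proves \eqref{ruleE}.
For the inverse function, if $E_n>E>0$ at $\xi_n=0$, the same theorem gives a positive root of $E_n=E$.

\subsubsection{One root implies strict feasibility}
Assume \eqref{nontrivial}, and let $\xi_n>0$ satisfy $R_n=R$.
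Suppose that $f\leq R$ throughout $\mcP\times\mcA$.
Then $\bp^{(n+1)}$ minimizes $D(\cdot\Vert\ba^{(n)})$ over $\mcP$, so it is proportional to $\ba^{(n)}$.
Since $\xi_n>0$, \eqref{stepp} forces $\bp^{(n+1)}=\bq$.
Thus $f(\bq,\ba^{(n)})=R$, contrary to \eqref{nontrivial}.

\section{Proofs of Theorems \ref{thm:E} and \ref{thm:R}}\label{app:proofs}

\subsubsection{Proof of Theorem \ref{thm:E}}
By hypothesis or by Appendix~\ref{app:mult}, there is a pair $(\bar\bp,\bar\ba)\in\mcP\times\mcA$ with $f(\bar\bp,\bar\ba)>R$.
In particular \eqref{modelE} is feasible.
Let $(\bp^\star,\ba^\star)$ be any optimizer.

By \eqref{ruleE}, $f(\bp^\star,\ba^\star)\geq R\geq R_n$.
If $\xi_n>0$, then $(\bp^{(n+1)},\ba^{(n)})$ is feasible by \eqref{ainA} and \eqref{ruleE}, so $E_n\geq D(\bp^\star\Vert\bq)$.
Hence \eqref{signs} holds, and Lemma~\ref{lem:contract} gives
\[
D_n\leq\frac{D_0}{\prod_{k<n}(1+\xi_k)}\leq\frac{D_0}{1+\sum_{k<n}\xi_k}.
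\]

Now evaluate \eqref{identity} at $(\bar\bp,\bar\ba)$, writing $\sigma=f(\bar\bp,\bar\ba)-R>0$, $C=D(\bar\bp\Vert\bq)$ and $B_k=D(\bar\bp\Vert\bp^{(k)})$.
Since $R_k\leq R$ and $E_k\geq0$,
\begin{equation}\label{slater}
(1+\xi_k)B_{k+1}\leq B_k-\sigma+C\xi_k.
\end{equation}
The left side is at least $B_{k+1}$, so summation gives
\[
0\leq B_n\leq B_0-n\sigma+C\sum_{k<n}\xi_k.
\]
Therefore $\sum_k\xi_k=\infty$ and $D_n\to0$.
By \eqref{norms}, $(\bp^{(n)},\ba^{(n)})\to(\bp^\star,\ba^\star)$.
The optimizer was arbitrary and a sequence has only one limit, so the optimizer is unique.
\hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:R}}
Every pair $(\bp^{(n+1)},\ba^{(n)})$ is feasible for \eqref{modelR}, by \eqref{ainA} and \eqref{ruleR}.
Let $(\bp^\star,\ba^\star)$ be any optimizer, with value $R^\star$.
Then $R^\star\geq R_n$, and $E_n=E\geq D(\bp^\star\Vert\bq)$ if $\xi_n>0$.
Hence \eqref{signs} holds, and \eqref{identity} gives
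\begin{equation}\label{telescope}
0\leq R^\star-R_n\leq D_n-D_{n+1}.
\end{equation}
The right side is summable, so $R_n\to R^\star$.

By compactness, the pairs $(\bp^{(n+1)},\ba^{(n)})$ have a feasible cluster point, and it is optimal because $f$ is upper semicontinuous.
Take this point as $(\bp^\star,\ba^\star)$.
Then $D_n$ tends to zero along a subsequence and is non-increasing by \eqref{contract}.
Thus $D_n\to0$, and \eqref{norms} gives $(\bp^{(n)},\ba^{(n)})\to(\bp^\star,\ba^\star)$.
\hfill$\square$

\end{document}
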